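# When Is a Sparse Nested Markov Model the Margin of a DAG?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Markov models are used in place of directed acyclic graph (DAG) models with hidden variables, and are made sparse by setting higher order log-linear parameters to zero. We ask whether the resulting distributions can still be generated by hidden variables. Small parameters do not guarantee this, even on a chain. We show that small parameters and sparsity together do, with a threshold independent of the number of variables, for graphs of bounded degree whose districts are bidirected trees with no internal directed edges. For three-dimensional grids we prove the opposite. For almost every small interaction strength, the pairwise model on a large enough grid is not the margin of any DAG with confounding of a given finite range, whatever the state spaces of the hidden variables.

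## 1 Introduction

The nested Markov model of an acyclic directed mixed graph (ADMG) retains the equality constraints of a hidden variable DAG and discards its inequality constraints [4, 16]. Its dimension may grow exponentially with the size of a district. Shpitser, Evans, Richardson and Robins [18], building on [6, 8], gave a log-linear parameterization in which this growth can be controlled by removing high order interactions. Their simulations show that little is lost when the data come from chains of hidden variables.

This suggests a converse question. If we specify a few weak interactions and set the rest to zero, is there a hidden variable DAG which produces exactly this distribution? There is reason for doubt. A zero parameter is a nonlinear condition on the kernel of a large set of vertices, while a hidden variable acts only locally.

Existing results concern one graph at a time. Evans [4] showed that the hidden variable model has the same dimension as the nested model. It nevertheless obeys further inequalities, including those of Bell type [5], and a hierarchy of tests detects any given violation [14]. These results do not say where the sparse submodels lie, or what happens as the graph grows.

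We give two answers. For forests, Theorem 8 constructs the hidden variables under a condition which is checked one vertex at a time. It applies to every ADMG drawn in [18], including the chains of arbitrary length, and leaves the single-vertex kernels unrestricted. For grids, Theorem 11 shows that the pairwise interaction strengths in $[-1/60,1/60]$ which hidden variables can produce on the $n\times n\times n$ grid form a set of measure $O(n^{-c})$.

Both results rest on a signed measure on rooted trees, which behaves like a hidden variable with some negative probabilities. On a forest it can be replaced by independent coin flips. Around a cycle it leaves a term which hidden variables cannot reproduce on many cycles at once.

## 2 Graphs, Kernels, and Log-linear Parameters

All observed variables are binary. We write $\sigma_v=(-1)^{x_v}$ and $\sigma_A=\prod_{v\in A}\sigma_v$. A set of vertices is *connected* if it is connected by bidirected edges, and a *district* is a maximal connected set.

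Throughout, $\mathcal G$ is an ADMG in which no directed edge joins two vertices of the same district. The intrinsic sets are then the non-empty connected sets $S$. Each is its own recursive head, with tail $\mathrm{pa}(S)$. A positive distribution in the nested Markov model has a kernel $q_S(x_S\mid x_{\mathrm{pa}(S)})$ for each such set. With $M=S\cup\mathrm{pa}(S)$, its *nested ingenuous parameters* are defined by

$$2^{-|S|}\sum_{x_S}\sigma_S\log q_S(x_S\mid x_{\mathrm{pa}(S)})=\sum_{S\subseteq A\subseteq M}\lambda_A^M\,\sigma_{A\setminus S}.\tag{1}$$

They determine the distribution [18, Theorem 14]. The *order* of $\lambda_A^M$ is $|A|$.

**Definition 1** *A distribution is* realizable *on $\mathcal G$ if there are independent random variables $U_e$, one for each bidirected edge, and kernels $h_v$, such that*

$$p(x_V)=\mathbb E\prod_{v\in V}h_v\big(x_v\mid x_{\mathrm{pa}(v)},(U_e)_{e\ni v}\big).$$

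Such a distribution is nested Markov, and $q_S=\mathbb E\prod_{v\in S}h_v$ for each intrinsic set $S$ [16, 19].

If $\mathcal G$ has only bidirected edges, then $q_S$ is the margin $p(x_S)$. The model then says that every margin factorizes over its connected components, or equivalently that every moment $\mathbb E\sigma_A$ does [3].

**Definition 2** *The* pairwise distribution *$p_\theta$ on a bidirected graph is the member of its model with $\lambda_S^S=\theta$ when $S$ is an edge, and all other parameters zero.*

Thus neighbors have log odds ratio $4\theta$. This is the nested counterpart of a homogeneous Boltzmann machine.

## 3 Small Parameters Do Not Guarantee Hidden Variables

We will need one inequality constraint. It uses the operator representation familiar from the study of one-dependent processes and block factors [1, 2, 11].

**Lemma 3** *Let $U_0,\dots,U_L$ be independent. Let $\phi_i(U_0)$, $\phi_j'(U_L)$ for $1\le i,j\le r$, and $Y_k(U_{k-1},U_k)$ for $1\le k\le L$, take values in $[-1,1]$. Then*

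$$\left|\det\big(\mathbb E[\phi_i\,Y_1\cdots Y_L\,\phi_j']\big)_{i,j}\right|\le r^{-rL/2}.$$

*Proof:* The integral operator $\mathcal K_k$ with kernel $Y_k$ has Hilbert–Schmidt norm at most one. By the arithmetic–geometric mean inequality, its $r$ largest singular values have product at most $r^{-r/2}$. This product is the norm of the exterior power $\wedge^r\mathcal K_k$. The determinant equals

$$\big\langle\phi_1\wedge\dots\wedge\phi_r,\ (\wedge^r\mathcal K_1)\cdots(\wedge^r\mathcal K_L)\,\phi_1'\wedge\dots\wedge\phi_r'\big\rangle,$$

and both wedge products have norm at most one by Hadamard's inequality. □

For example, let $0<\varepsilon<1$ and $\delta=\varepsilon^{3/2}/2$. On the chain $1\leftrightarrow\cdots\leftrightarrow3L$ put

$$p(x)=2^{-3L}\Big(1+\delta^{2L}\sum_{i=0}^L\sigma_{\{i+1,\dots,i+2L\}}\Big).$$

The intervals in this sum are connected and intersect one another, so $p$ is in the model. Its parameters vanish for $|S|<2L$, and otherwise $|\lambda_S^S|\le2(L+1)\delta^{2L}\le\varepsilon^{|S|}$.

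Now take $\phi_i=\sigma_{\{i+1,\dots,L\}}$, $Y_k=\sigma_{L+k}$ and $\phi_j'=\sigma_{\{2L+1,\dots,2L+j\}}$, for $0\le i,j\le L$. The matrix in Lemma 3 is $\delta^{2L}$ times the identity, so $p$ is not realizable once $L\ge\delta^{-4}$. Hence no exponential rate of decay of the parameters ensures realizability on all chains.

## 4 Hierarchies and Log-linear Parameters

### 4.1 A Signed Measure on Hierarchies

**Definition 4** *A* hierarchy *$T$ on a finite set $I$ of* leaves *is a family of non-empty subsets, called* clusters*, which includes $I$ and all singletons, and in which any two members are nested or disjoint. Clusters of size at least two are* nodes*. The* children *of a node $K$ are its maximal proper subclusters, and $k(K)$ is their number. Put*

$$\mu(T)=\prod_{\text{nodes }K}(-1)^{k(K)}\,(k(K)-1)!\,.$$

The empty set carries one hierarchy, of weight one. The restriction $T|_J$ consists of the non-empty sets $K\cap J$.

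A new leaf can be added to a non-empty hierarchy in two kinds of position. It can go *above* a cluster $K$, forming a new node together with $K$, which leaves $\mu$ unchanged. It can also go *at* a node $K$, as a further child, which multiplies $\mu$ by $-k(K)$. We call these factors the weights of the positions.

For $T$ on $I$, and a function $F$ of hierarchies on a disjoint union $I\cup J$, define

$$\langle F\mid T\rangle=\sum_{T':\,T'|_I=T}\frac{\mu(T')}{\mu(T)}F(T').$$

Part (a) below is a rooted analogue of the amalgamation equation for the measures on trees of Harman, Nekrasov and Snowden [9].

**Lemma 5** *(a) We have $\langle1\mid T\rangle=1$. If $F$ depends only on the restriction to $I_0\cup J$, where $I_0\subseteq I$, then $\langle F\mid T\rangle=\langle F\mid T|_{I_0}\rangle$.*

*(b) Let $|I|=a$ and $|J|=s\ge1$. The sum of $|\mu(T')/\mu(T)|$ over all extensions is at most $4^sa(a+1)\cdots(a+s-1)$ if $a\ge1$, and at most $4^{s-1}(s-1)!$ if $a=0$.*

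*Proof:* By adding leaves one at a time, it suffices to prove (a) for $J=\{u\}$. Let $O(K)$ be the set of positions above or at a cluster contained in $K$, and let $O^-(K)$ omit the position above $K$. By induction on $K$, the total weight of $O^-(K)$ is $0$ and that of $O(K)$ is $1$. Taking $K=I$ gives the first claim.

Take distinct $i,j\in I_0$. Let $K$ be the smallest cluster containing both, and $K_i$ its child containing $i$. The position of $u$ lies in $O^-(K)$ exactly when every new cluster containing $i$ and $j$ contains $u$. It lies in $O(K_i)$ exactly when some new cluster contains $i$ and $u$ but not $j$. Both conditions depend only on the restriction to $\{i,j,u\}$.

It follows that the positions in $T$ which restrict into a set $O(K')$ or $O^-(K')$ of $T|_{I_0}$ form a set of the same kind, and so have the same total weight. The indicator of any single position in $T|_{I_0}$ is a linear combination of indicators of these sets. This proves (a).

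A hierarchy with $a\ge1$ leaves has at most $2a-1$ clusters, so the absolute weights of its positions sum to less than $4a$. This proves (b). □

### 4.2 Recovering a Kernel from Its Parameters

Fix a set $D$ of vertices and positive distributions $\pi_v$ on $\{0,1\}$, under which $\sigma_v$ has mean $\bar\sigma_v$. We give each variable a third state $*$, meaning that it has been summed out. Put $\psi_v=\sigma_v-\bar\sigma_v$ on $\{0,1\}$, $\psi_v(*)=0$, and $\psi_S=\prod_{v\in S}\psi_v$.

A distribution $q$ on $\{0,1\}^D$ and all its margins are encoded by

$$f(x)=\frac{q(x_B)}{\prod_{v\in B}\pi_v(x_v)},\qquad B=\{v:x_v\ne*\}.$$

Positive distributions correspond exactly to positive linear combinations of the $\psi_S$ with constant term one. Define a projection onto the span of the $\psi_S$ by

$$P=\bigotimes_vP_v,\qquad P_vg=g(*)+\tfrac12\big(g(0)-g(1)\big)\psi_v.$$

The equation $P\log f=\sum_{|S|\ge2}\eta_S\psi_S$ says that $q$ has univariate margins $\pi_v$, and that $2^{-|S|}\sum_{x_S}\sigma_S\log q(x_S)=\eta_S$ for $|S|\ge2$.

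Let $\gamma_{v,k}=\frac12[(1-\bar\sigma_v)^k-(-1-\bar\sigma_v)^k]$, so that $P_v\psi_v^k=\gamma_{v,k}\psi_v$ for $k\ge1$. Put $\omega_v(\emptyset)=1$, and for non-empty $T$ put

$$\omega_v(T)=\psi_v\prod_{\text{nodes }K}\gamma_{v,k(K)}.$$

Since $|\gamma_{v,k}|\le2^{k-1}$, we have $|\omega_v(T)|\le2^a$ when $T$ has $a$ leaves.

**Lemma 6** *Let $(S_\alpha)$ be a finite family of non-empty subsets of $D$. There is a unique formal power series $f$ in variables $t_\alpha$, with constant term one, such that $Pf=f$ and $P\log f=\sum_\alpha t_\alpha\psi_{S_\alpha}$. It is*

$$f=\sum_{n\ge0}\frac1{n!}\sum_{\alpha_1,\dots,\alpha_n}t_{\alpha_1}\cdots t_{\alpha_n}\sum_{T\text{ on }\{1,\dots,n\}}\mu(T)\prod_{v\in D}\omega_v(T|_{I_v}),\tag{2}$$

*where $I_v=\{i:v\in S_{\alpha_i}\}$.*

*Proof:* For $g=f-1$ the conditions read

$$g=\sum_\alpha t_\alpha\psi_{S_\alpha}+\sum_{k\ge2}(-1)^k(k-1)!\,\frac{P(g^k)}{k!}.$$

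This determines $g$ degree by degree. Iterating gives a sum over hierarchies with weights $\mu(T)$. Leaf $i$ carries $\psi_{S_{\alpha_i}}$, and each node multiplies the values of its children and applies $P$. This evaluation factorizes over $v$. In the factor for $v$, a node contributes $\gamma_{v,k}$ if $k\ge2$ of its children meet $I_v$, and otherwise has no effect. The nodes of the first kind are those of $T|_{I_v}$. □

### 4.3 Pairwise Distributions

For pairwise distributions we take each $\pi_v$ uniform, let the $S_\alpha$ be the edges, and set $t_\alpha=\theta$. Call a hierarchy *odd* if it is non-empty and all its clusters have odd size. For non-empty $T$, the factor $\omega_v(T)$ is now $\psi_v$ if $T$ is odd, and zero otherwise.

We must check that $p_\theta$ exists on large grids. The argument is a tree bound in the style of Penrose [15].

**Lemma 7** *On a bidirected graph with $N$ edges and degrees at most six, the series $\log f$ converges for $|\theta|<1/(22e)$, and is $O(N)$ uniformly on each smaller disc. In particular, $p_\theta$ exists for $|\theta|\le1/60$.*

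*Proof:* Take a list of edges $(e_i)_{i\in I}$, with repeats allowed, and give each its own variable $t_i$. Since $\psi_v^3=\psi_v$, equation (2) shows that the coefficient of $\prod_it_i$ in $f$ is a multiple of $\prod_i\psi_{e_i}$. The same therefore holds for $\log f$; call the multiple $\ell(I)$. Join two indices when their edges intersect, and let $\tau(I)$ count the spanning trees of the resulting graph. We prove by induction that

$$|\ell(I)|\le2^{|I|-1}\tau(I).\tag{3}$$

This is clear for $|I|=1$. Let $|I|\ge2$. If every vertex covered by the edges is covered an odd number of times, then $\ell(I)=0$, because $P\log f$ is linear in $t$.

Otherwise choose $v$ covered a positive even number $k$ of times. Write $\mathcal L_0,\mathcal L_1,\mathcal L_*$ for $\log f$ at $x_v=0,1,*$. Since $f$ at $*$ is the average of its other two values,

$$\tfrac12(\mathcal L_0+\mathcal L_1)-\mathcal L_*=-\log\cosh\tfrac12(\mathcal L_0-\mathcal L_1).$$

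The Taylor coefficients of $\tanh$ have modulus at most one, so

$$|\ell(I)|\le\sum_{s\ge2}(s-1)!\sum_{\{I_1,\dots,I_s\}}\prod_j|\ell(I_j)|,$$

where the inner sum is over partitions in which each block covers $v$.

The corresponding sum of $\prod_j\tau(I_j)$ counts spanning forests with $s$ components, each meeting the clique of $k$ indices which cover $v$. Suppose the components meet it in $k_1,\dots,k_s$ points. By Cayley's formula, the forest can be completed to a tree within the clique in $k^{s-2}\prod_jk_j\ge k^{s-2}(k-s+1)$ ways. Each tree is obtained at most

$$\binom{k-1}{s-1}\le\frac{k^{s-2}(k-s+1)}{(s-1)!}$$

times. There are thus at most $\tau(I)/(s-1)!$ such forests. Summing $2^{|I|-s}$ over $s\ge2$ gives (3).

An edge intersects at most 11 edges, counting itself. By (3), the coefficient of $\theta^n$ in $\log f$ is at most $N\,22^{n-1}n^{n-2}/n!$ in modulus, which gives convergence. For real $\theta$, the function $f=\exp(\log f)$ is positive. Finally, $\ell(I)=0$ unless the edges form a connected graph, so each margin factorizes over its components. □

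By uniqueness, the margin of $p_\theta$ on an induced subgraph is the pairwise distribution of that subgraph.

## 5 Main Results

### 5.1 Forests

**Theorem 8** *Let $\mathcal G$ be an ADMG whose bidirected edges form a forest, with no directed edge inside a district. Suppose that real numbers $\lambda_A^M$ satisfy, for every vertex $v$,*

$$\sum_{\substack{S\ni v\text{ intrinsic}\\|S|\ge2}}\ \ \sum_{S\subseteq A\subseteq M}|\lambda_A^M|^{1/|S|}\le\frac1{20}.\tag{4}$$

*Then they are the nested ingenuous parameters of a positive distribution which is realizable on $\mathcal G$.*

*Proof:* Let $\pi_v(x_v\mid x_{\mathrm{pa}(v)})$ be the kernel defined by (1) for $S=\{v\}$. We treat each district $D$ separately, holding $x_{\mathrm{pa}(D)}$ fixed.

Call a pair $\alpha=(S,A)$, with $S\subseteq D$ and $|S|\ge2$, a *color*. Put $S_\alpha=S$ and $t_\alpha=\lambda_A^M\sigma_{A\setminus S}$. Since $A\setminus S\subseteq\mathrm{pa}(S)$, we may write $t_\alpha=\prod_{v\in S}t_{\alpha,v}$, where $t_{\alpha,v}$ depends only on $x_{\mathrm{pa}(v)}$ and has modulus $|\lambda_A^M|^{1/|S|}$. Root the tree $D$, and say that $\alpha$ *starts* at the vertex of $S$ nearest the root.

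Consider hierarchies in which each leaf $i$ has a color $\alpha(i)$. For an edge $e$, let $T|_e$ be the restriction to leaves with $e\subseteq S_{\alpha(i)}$. Take an independent fair sign $\xi_{e,T}$ for each $e$ and each isomorphism class of non-empty colored hierarchies, and put $\xi_{e,\emptyset}=1$. The hidden variable $U_e$ is the family $(\xi_{e,T})_T$. Define

$$g_v=\sum_{T_0}\sum_{s\ge0}\frac1{s!}\sum_{\alpha_1,\dots,\alpha_s}\Big\langle\,\omega_v(T)\prod_{i}t_{\alpha(i),v}\prod_{e\ni v}\xi_{e,T|_e}\ \Big|\ T_0\Big\rangle.$$

Here $T_0$ runs over isomorphism classes of hierarchies whose colors contain the edge from $v$ towards the root; at the root it is empty. The hierarchy $T$ extends $T_0$ by $s$ leaves with colors $\alpha_1,\dots,\alpha_s$ starting at $v$, and $i$ runs over all its leaves.

We first show that $h_v=\pi_vg_v$ is a positive kernel. Let $W=2\sum_{\alpha:v\in S_\alpha}|t_{\alpha,v}|\le1/10$. The term with $T$ empty equals one. By Lemma 5(b), the other terms with $T_0$ empty have total modulus at most

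$$\sum_{s\ge1}4^{s-1}W^s=\frac W{1-4W}\le\frac16.$$

Let $n_a$ count plane rooted trees with $a$ leaves and no vertex having exactly one child. The terms in which $T_0$ has $a\ge1$ leaves have total modulus at most

$$n_aW^a\sum_{s\ge0}\binom{a+s-1}s(4W)^s=n_a\Big(\frac W{1-4W}\Big)^a\le n_a6^{-a}.$$

The sum $\sum_an_a6^{-a}$ is the least non-negative solution of $y=\frac16+y^2/(1-y)$, namely $1/4$. Hence $|g_v-1|\le5/12$. Moreover, $g_v-1$ is $\psi_v$ times a quantity not involving $x_v$, so $h_v$ sums to one. It depends only on the arguments allowed by Definition 1.

Next we show that $f=\mathbb E\prod_{v\in D}g_v$ has the expansion (2). The signs on each edge are orthonormal. Taking expectations one edge at a time therefore gives $f=\Phi_{\rm root}(\emptyset)$, where

$$\Phi_v(T_0)=\sum_{s\ge0}\frac1{s!}\sum_{\alpha_1,\dots,\alpha_s}\Big\langle\,\omega_v(T)\prod_it_{\alpha(i),v}\prod_u\Phi_u(T|_{uv})\ \Big|\ T_0\Big\rangle\tag{5}$$

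and $u$ runs over the neighbors of $v$ away from the root.

In (2), group the leaves by the vertex at which their color starts. This replaces $1/n!$ by a factor $1/s!$ for each group. Build the hierarchy by adding the groups in order of distance from the root. Since every $S_\alpha$ is a subtree, an earlier leaf whose color contains $v$, or any vertex beyond $v$, has a color containing the edge from $v$ towards the root. Now sum out the groups in reverse order. By Lemma 5(a), each sum may be computed after restricting to these earlier leaves, which gives exactly (5).

Finally, multiply every $t_\alpha$ by $z$, absorbing $z$ into the factor at its starting vertex. Our bounds hold for $|z|\le1$. Thus $f$ is analytic for $|z|<1$, and continuous and positive for $z\in[0,1]$. Lemma 6 gives $P\log f=z\sum_\alpha t_\alpha\psi_{S_\alpha}$ near zero, and hence on all of $[0,1]$. At $z=1$, this says that the kernels $q_S=\mathbb E\prod_{v\in S}h_v$ satisfy (1). □

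If degrees are at most $\Delta$ and all parameters of order above $k$ are removed, then (4) has at most $N(k,\Delta)$ non-zero terms. It then suffices that the parameters with $|S|\ge2$ be at most $(20N(k,\Delta))^{-k}$ in modulus, however large the graph is. For instance, $p_\theta$ is realizable on every chain when $|\theta|\le1/1600$, in contrast with the example of Section 3.

### 5.2 Cycles

For $m\ge2$, let $\Gamma_m(\theta)=\mathbb E\sigma_V$ under $p_\theta$ on the cycle with $2m$ vertices.

Given a word $a=(a_0,\dots,a_n)$ of non-negative integers, take disjoint sets $J_i$ of sizes $a_i$, and put

$$F(a)=\frac1{\prod_ia_i!}\sum_{T\text{ on }\bigcup_iJ_i}\mu(T)\prod_{i=1}^n\mathbf 1\{T|_{J_{i-1}\cup J_i}\text{ is odd}\}.$$

If $a_0=a_n$, we call the word *cyclic*, and define $F^\circ(a)$ in the same way with $J_0=J_n$, counting its factorial once. Both quantities vanish unless the letters alternate in parity. Writing $|a|=a_1+\dots+a_n$, equation (2) gives

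$$\Gamma_m(\theta)=\sum_{a\text{ cyclic},\ n=2m}F^\circ(a)\,\theta^{|a|}.\tag{6}$$

We also have

$$|F(a)|\le32^{a_0+|a|},\qquad|F^\circ(a)|\le32^{|a|}.\tag{7}$$

For the second bound, rotate the word so that $a_0$ is least, and sum out $J_{n-1},J_{n-2},\dots$ in turn. By Lemma 5, the sum over $J_i$ involves only $J_0\cup J_{i-1}$. After division by $a_i!$, it costs a factor of at most $4^{a_i}2^{a_0+a_{i-1}+a_i}\le16^{a_i}2^{a_{i-1}}$. The first bound is proved in the same way, without carrying $J_0$ along.

The next calculation measures the effect of closing a path into a cycle.

**Lemma 9** *Let $a=(1,2,3,2,\dots,3,2,1)$, with $m$ twos and $m-1$ threes. Then $F^\circ(a)-F(a)=-(m+2)6^{m-1}$.*

*Proof:* Let $u$ be the leaf in $J_0$. A hierarchy on $u$ and a pair of other leaves has one of three types:

1. it is a star, with a single node;
2. $u$ and one member of the pair form a cluster;
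3. the pair is a cluster.

The types have total weights $(\mu_1,\mu_2,\mu_3)=(-2,2,1)$.

Starting from type $i$, add a triple and then a second pair, requiring each pair to form an odd hierarchy with the triple. Let $\mathcal N_{ij}$ be the total relative weight of such extensions in which the second pair has type $j$.

Given a hierarchy on $u$ and the triple, let $H_i$ be the weight of adding one admissible pair of type $i$. By Lemma 5(a), $\mu_i\mathcal N_{ij}$ is the sum of $\mu H_iH_j$ over these four-leaf hierarchies. They are listed below, with $Q$ denoting the two-leaf cluster of a triple which is not a star.

| Triple | Position of $u$ | Total $\mu$ | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|---|---|
| star | above the root | $-2$ | $4$ | $-4$ | $4$ |
| star | at the root | $6$ | $18$ | $-8$ | $-6$ |
| star | above a leaf | $-6$ | $14$ | $-4$ | $-6$ |
| not a star | above the root | $3$ | $0$ | $0$ | $8$ |
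| not a star | at the root | $-6$ | $12$ | $-4$ | $0$ |
| not a star | above the leaf outside $Q$ | $3$ | $8$ | $0$ | $0$ |
| not a star | in $O(Q)$ | $3$ | $0$ | $8$ | $0$ |

In the first three rows, an admissible pair can be added in three ways. It may form a three-child node with a cluster meeting the triple, with weight $-2$. It may supply two new children of a node with $k$ children, with weight $k(k+1)$. Or one member may go above $u$ and the other at the parent of $u$, with total weight $-2k$ if that parent has $k$ children. The first row, for example, is $(-2+6,\,-4,\,-2+12-6)$.

In the last four rows, once $u$ is ignored, one member must go at each node of the triple. The total weight is $2(-2)^2=8$. The position of $u$ determines the type, except in the fifth row, where one member may go either at the root or above $u$.

Summing over the table gives

$$\mathcal N=\begin{pmatrix}-32&104&88\\-104&176&88\\-176&176&160\end{pmatrix}.$$

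The rows sum to $160$, and the characteristic polynomial is $(y-160)(y-72)^2$. The values $1,-32,-25280$ of $(\mathcal N^k)_{11}$ for $k=0,1,2$ then give

$$(\mathcal N^k)_{11}=-2\cdot160^k+(k+3)72^k.$$

The factorials in $F$ and $F^\circ$ multiply to $2\cdot12^{m-1}$. In $F^\circ$, the first and last pairs must both have type 1, so $F^\circ(a)=-12^{1-m}(\mathcal N^{m-1})_{11}$. In $F$, the last pair may have any type, and the separate final leaf contributes $-2$. Hence $F(a)=2\cdot12^{1-m}160^{m-1}$, and subtracting gives the result. □

**Lemma 10** *There is a function $\rho(\theta)=\theta+O(\theta^2)$, analytic at zero, such that for each $m\ge2$,*

$$\Gamma_m(\theta)=2\rho(\theta)^m-2m(m+2)6^{m-1}\,\theta^{5m-2}+O(\theta^{5m-1}).$$

*Proof:* Call the letters $0$ and $1$ *light*. An *arc* is a word with $n\ge1$ whose light letters are exactly its two ends. A cyclic word with a light letter splits into arcs. Let $F^*(a)$ be the product of $F$ over these arcs, and put $F^*(a)=0$ if there is no light letter.

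There is only one hierarchy on a set of at most two leaves. Summing out the interior of each arc by Lemma 5(a) therefore shows that $F^\circ=F^*$ if there are two or more light letters, or if the only one is $0$.

In the remaining cases, alternation of parity forces $|a|\ge5m-2$. Equality holds only for the $2m$ rotations of the word in Lemma 9. Thus $F^\circ-F^*$ contributes the second term of the claim to (6), with an error $O(\theta^{5m-1})$.

For $i,j\in\{0,1\}$, let $A_{ij}(z)=\sum F(a)\theta^{|a|}z^n$, summed over arcs from $i$ to $j$. Marking the arc through a fixed vertex shows that the contribution of $F^*$ to (6) is the coefficient of $z^{2m}$ in

$$\operatorname{tr}\big(zA'(I-A)^{-1}\big)=-z\,\partial_z\log\det(I-A).$$

A contributing arc with equal ends has $n=2j$ and $|a|\ge5j-2$. One with unequal ends has $n=2j+1$ and $|a|\ge5j+a_n$. Put $w=\theta^5z^2$. By (7),

$$A_{00}=\theta^{-2}wB_0,\qquad A_{11}=\theta^{-2}wB_1,\qquad A_{01}A_{10}=\theta^{-4}wB_2,$$

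where the $B_i$ are analytic in $(w,\theta)$ at the origin, and $B_2(0,0)=F(0,1)F(1,0)=1$. The Weierstrass preparation theorem gives

$$\theta^4\det(I-A)=\theta^4-w\big(B_2+\theta^2(B_0+B_1)-wB_0B_1\big)=(w_1(\theta)-w)\,B(w,\theta),$$

with $B$ analytic and non-zero at the origin, and $w_1=\theta^4+O(\theta^5)$. Since $z\partial_z=2w\partial_w$, the required coefficient is $2(\theta^5/w_1)^m+O(\theta^{5m})$. Take $\rho=\theta^5/w_1$. □

The loss of two powers of $\theta$ in the exponent $5m-2$ occurs once per cycle, whatever its length. This is what we now exploit.

### 5.3 Grids

Let $\mathcal G_n$ be the nearest neighbor bidirected graph on $\{1,\dots,n\}^3$. For an integer $R\ge1$, say that a distribution on these vertices has a *model of range $R$* if it is the margin of a DAG whose latent projection is bidirected, with every edge of length at most $R$. The hidden variables are otherwise arbitrary. A distribution realizable on $\mathcal G_n$ has a model of range one.

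**Theorem 11** *There are absolute constants $c,C>0$ such that, for all $n$ and $R$, the values $\theta\in[-1/60,1/60]$ for which $p_\theta$ on $\mathcal G_n$ has a model of range $R$ lie in a set of Lebesgue measure at most $Cn^{-c/R}$.*

*Consequently, for almost every $\theta$ in this interval and every $R$, the distribution $p_\theta$ has no model of range $R$ once $n$ is large enough.*

*Proof:* Let $b=\lfloor(n-1)/6\rfloor$, $m=8b+2$ and $r=b!$. By enlarging $C$, we may assume $b\ge\max(3,R)$. We construct an $r\times r$ matrix of moments and bound its determinant from both sides.

*The matrix.* In the last two coordinates, mark the points $s_i=(i,b+1-i)$ and $s_j'=(b+j,2b+1-j)$, for $1\le i,j\le b$. The lattice route from $s_i$ to $s_j'$ with its only corner at $(b+j,b+1-i)$ has length $2b$, and meets no other marked point.

Given permutations $\beta,\beta'$ of $\{1,\dots,b\}$, place the route from $s_i$ to $s'_{\beta(i)}$ in the plane with first coordinate $-i$. Place the route from $s_i$ to $s'_{\beta'(i)}$ in the plane with first coordinate $2b+1-i$. At each marked point, join the two route ends by a segment parallel to the first axis.

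This gives disjoint lattice cycles, one for each cycle of $\beta^{-1}\beta'$. The segment at $s_i$ has length $2b+1$, and that at $s_j'$ has length $2b+1+\beta^{-1}(j)-\beta'^{-1}(j)$. The differences cancel around each cycle, so a permutation cycle of length $l$ gives a lattice cycle of length $lm$.

Now dilate the figure by two. Its lattice points form a set $V_{\beta\beta'}$ which induces exactly these cycles, now of lengths $2lm$. All these sets lie in one translate of $\mathcal G_n$. Therefore

$$M_{\beta\beta'}:=\mathbb E\,\sigma_{V_{\beta\beta'}}=\prod_l\Gamma_{lm}(\theta),\tag{8}$$

where $l$ runs over the cycle lengths of $\beta^{-1}\beta'$, with multiplicity.

*The upper bound.* Let $L=\lfloor2b/R\rfloor\ge b/R$. Divide the vertices into layers according to whether their first coordinate lies in

$$(-\infty,0],\quad(0,R],\quad\dots,\quad((L-1)R,LR],\quad(LR,\infty).$$

The part of $V_{\beta\beta'}$ in the first layer depends only on $\beta$, the part in the last only on $\beta'$, and the other parts on neither.

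In a model of range $R$, write each variable as a function of its parents and an independent noise. Two observed variables which share a noise are adjacent in the latent projection, so each noise affects at most two consecutive layers. Grouping the noises into $U_0,\dots,U_L$ and applying Lemma 3 gives

$$\log|\det M|\le-\tfrac12Lr\log r\le-\frac{b^2r}{2R}\log\frac be.\tag{9}$$

*The leading coefficient.* By (8), $M$ is convolution by a class function on the symmetric group. Let $d_\nu$ be the dimension of the irreducible representation indexed by a partition $\nu$. By Frobenius's character formula [13, I.7], $M$ has eigenvalues $(b!/d_\nu)\,\mathsf s_\nu$, with multiplicities $d_\nu^2$. Here $\mathsf s_\nu$ is the Schur function with its $l$th power sum replaced by $\Gamma_{lm}$.

Write $\Gamma_{lm}=2x^l+y_l$, where $x=\rho^m$. For the moment, treat $x$ and the $y_l$ as indeterminates of weights $m$ and $5lm-2$. By Lemma 10, these are their orders in $\theta$. The addition formula [13, I.5] gives

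$$\mathsf s_\nu=\sum_{\kappa\subseteq\nu}\mathsf s_{\nu/\kappa}(1,1)\,x^{b-|\kappa|}\,\mathsf s_\kappa[y],$$

where $\mathsf s_\kappa[y]$ has power sums $y_l$.

The unique monomial of least weight in $\mathsf s_\kappa[y]$ is $y_1^{|\kappa|}$, with coefficient $d_\kappa/|\kappa|!>0$. The least weight arising from $\kappa$ is thus $mb+(4m-2)|\kappa|$. Also, $\mathsf s_{\nu/\kappa}(1,1)$ is non-zero exactly when each column of $\nu/\kappa$ has at most two boxes. There is a unique smallest such $\kappa$, namely $(\nu_3,\nu_4,\dots)$.

Each eigenvalue, and hence $\det M$, therefore has a unique monomial of least weight, involving only $x$ and $y_1$. By (8), $\det M$ has integer coefficients as a polynomial in $x$ and the $y_l$. By Lemma 10, the leading Taylor coefficients of $x$ and $y_1$ are non-zero integers. It follows that

$$\det M=\theta^k\,\Psi(\theta),\qquad k\le5mbr,\qquad|\Psi(0)|\ge1.\tag{10}$$

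*The lower bound.* We pass from (10) to real values of $\theta$ by subharmonicity, in the spirit of Herman [10]. Fix $1/60<\theta_1<\theta_2<1/(22e)$, and put $\Lambda=b^2r$. Below, all implied constants are absolute.

Lemma 7 gives $|\Gamma_j|\le e^{O(j)}$ for $|\theta|\le\theta_2$. By (8), (10) and the maximum principle, $|\Psi|\le e^{O(\Lambda)}$ on that disc. Jensen's formula shows that $\Psi$ has $O(\Lambda)$ zeros in $|\theta|\le\theta_1$.

Let $\Pi$ be the monic polynomial with these zeros. On $|\theta|\le\theta_1$, the function $\Psi/\Pi$ has no zeros, and is bounded by $e^{O(\Lambda)}$ by the maximum principle on the larger disc. It has modulus at least one at the origin. Harnack's inequality then gives $|\Psi/\Pi|\ge e^{-O(\Lambda)}$ for $|\theta|\le1/60$.

Cartan's lemma [12, Chapter I] states that a monic polynomial of degree $d$ has modulus at least $(\eta/e)^d$ outside discs whose radii sum to at most $2\eta$. Take $0<\eta\le1$, and exclude also $|\theta|<\eta$. Outside a subset of $[-1/60,1/60]$ of measure at most $6\eta$, we obtain

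$$\log|\det M|\ge-C_1b^2r\log(e/\eta)\tag{11}$$

for an absolute constant $C_1$.

Choose $\eta=e\,(b/e)^{-1/(4C_1R)}$. If $\eta\le1$, then (11) contradicts (9), so every $\theta$ with a model of range $R$ lies in the excluded set. If $\eta>1$, the measure bound $6\eta$ is trivial. This proves the first claim. The second follows because a model of range $R$ on $\mathcal G_{n+1}$ gives one on $\mathcal G_n$. □

## 6 Discussion and Conclusions

Whether a weak, sparse nested model can be generated by hidden variables depends on the global shape of its districts. On the chains studied in [18], such a model is exactly a DAG margin, under a threshold which does not shrink with the length of the chains. Section 3 shows that exponential decay of the parameters is no substitute for sparsity here. On cubic grids no such threshold exists, even for a single pairwise parameter, and allowing confounders of range $o(\log n)$ does not help.

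These results concern exact representation. Theorem 11 uses moments of very high order, and does not imply that the discrepancy could be detected in a sample of realistic size. Theorem 8 places no bound on the hidden state spaces, and its constant has not been optimized.

We have not classified all graphs. Planar grids remain open, as do forests with directed edges inside districts. We also do not know whether the exceptional null set in Theorem 11 contains any point other than $\theta=0$.

## References

[1] J. Aaronson, D. Gilat, M. Keane and V. de Valk. An algebraic construction of a class of one-dependent processes. *Ann. Probab.* 17, 1989.

[2] V. de Valk. Hilbert space representations of $m$-dependent processes. *Ann. Probab.* 21, 1993.

[3] M. Drton and T. S. Richardson. Binary models for marginal independence. *J. R. Stat. Soc. B* 70, 2008.

[4] R. J. Evans. Margins of discrete Bayesian networks. *Ann. Statist.* 46, 2018.

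[5] R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534.

[6] R. J. Evans and T. S. Richardson. Marginal log-linear parameters for graphical Markov models. *J. R. Stat. Soc. B* 75, 2013.

[7] M. Freedman, L. Lovász and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *J. Amer. Math. Soc.* 20, 2007. The matrix (8) follows the idea, found there and in [17], of excluding local models by the rank growth of matrices of glued graphs.

[8] G. F. V. Glonek and P. McCullagh. Multivariate logistic models. *J. R. Stat. Soc. B* 57, 1995.

[9] N. Harman, I. Nekrasov and A. Snowden. Arboreal tensor categories. arXiv:2308.06660.

[10] M. R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58, 1983.

[11] A. E. Holroyd and T. M. Liggett. Finitely dependent coloring. *Forum Math. Pi* 4, 2016.

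[12] B. Ya. Levin. *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society, 1980.

[13] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, second edition. Oxford University Press, 1995.

[14] M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference* 8, 2020.

[15] O. Penrose. Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*. Benjamin, 1967.

[16] T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51, 2023.

[17] A. Schrijver. Characterizing partition functions of the edge-coloring model by rank growth. *J. Combin. Theory A* 136, 2015.

[18] I. Shpitser, R. J. Evans, T. S. Richardson and J. M. Robins. Sparse nested Markov models with log-linear parameters. *UAI*, 2013. arXiv:1309.6863.

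[19] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
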